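# A short proof of the asymptotic normality of the γ-posterior via bracketing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakagawa and Hashimoto (2020) showed that the centered and rescaled γ-posterior converges to a normal density in $L^1$, in probability. They assume dominated third derivatives, a separated maximum of the γ-likelihood, a positive definite limiting Hessian, a consistent root of the γ-likelihood equation, and a prior density that is continuous and positive at the target parameter. This paper gives a shorter proof under the same assumptions. One second-order Taylor formula places the unnormalized posterior and the normal density between the same two functions, and the ratio of the integrals of these functions bounds the $L^1$ distance. The proof needs no pointwise limit of the posterior, no dominated convergence theorem, no subsequence and no limit of the normalizing constant.

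**Keywords:** Bernstein–von Mises theorem; bracketing; γ-divergence; quasi-posterior; total variation

**Mathematics Subject Classification:** Primary 62F15; Secondary 62F12, 62F35

## 1 Introduction

A few outliers can move the ordinary posterior distribution far from the parameter of interest. One remedy is to replace the log-likelihood by a criterion derived from a robust divergence. Ghosh and Basu (2016) did this with the density power divergence. Nakagawa and Hashimoto (2020) used the γ-divergence of Jones et al. (2001) and Fujisawa and Eguchi (2008), and called the result the γ-posterior. Their main theorem (Theorem 3.1 there) is a Bernstein–von Mises theorem in total variation.

Their proof follows Ghosh et al. (2006, Theorem 4.2). It finds the pointwise limit of the unnormalized posterior, builds an integrable majorant on an inner region, passes to the limit under the integral, treats the outer region, and finally normalizes. The simplest proof we know that covers this setting is that of Miller (2021, Theorems 4 and 6), which rests on the generalized dominated convergence theorem. It concerns deterministic sequences, so a subsequence argument must be added when the root is consistent only in probability. Recently, Lee and Song (2026) replaced Miller's cubic remainder bound by local uniform convergence of the Hessian. Brunel (2026) gave a proof by convex analysis for log-concave posteriors, a class to which the γ-posterior need not belong.

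Another line of work bounds the log-likelihood between two quadratics. This is the classical way to justify Laplace's method, and Walker (1969) and Chen (1985) used it to prove convergence of posteriors in distribution. Spokoiny (2012, 2013) developed finite-sample bounds of this type under the name of bracketing, and obtained a Bernstein–von Mises theorem under exponential moment conditions. The two-sided bound used below is taken from this line of work.

In this paper, we observe that such a bound already contains the total variation statement. The limiting normal density lies in the same bracket as the unnormalized posterior. After normalization, two functions in one bracket share a minorant whose mass is the ratio of the masses of the two ends, and here that ratio is found by scaling. The ingredients are classical; our contribution is this way of combining them, which removes the passage to the limit under the posterior integral. Section 2 recalls the γ-posterior and proves the inequality for brackets. Section 3 states the regularity conditions and proves the theorem. It then treats the posterior mean when the prior has a finite expectation. Section 4 compares the argument with the earlier proofs.

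## 2 The γ-posterior and a bracketing inequality

We observe i.i.d. data $\boldsymbol X_n=(X_1,\dots,X_n)$ with density $g$, and fit a model $\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, which need not contain $g$. The tuning parameter $\gamma>0$ is fixed and is dropped from the notation. The γ-likelihood is

$$
Q_n(\theta)=\sum_{l=1}^n q(\theta;X_l)-\frac n\gamma,\qquad
q(\theta;x)=\frac1\gamma f_\theta(x)^\gamma\left\{\int f_\theta(y)^{1+\gamma}dy\right\}^{-\gamma/(1+\gamma)} .
$$

**Definition 2.1** (Nakagawa and Hashimoto (2020))**.** *For a prior density $\pi$, the γ-posterior is*

$$
\pi(\theta|\boldsymbol X_n)=\frac{\exp\{Q_n(\theta)\}\pi(\theta)}{\int_\Theta \exp\{Q_n(\eta)\}\pi(\eta)d\eta}.
$$

**Remark 2.1.** Since $q\ge0$, we have $\exp\{Q_n\}\ge e^{-n/\gamma}$, so the denominator is infinite for every improper prior. Hence nothing is lost by taking $\int\pi=1$. All densities on $\Theta$ are extended by zero to $\mathbb R^p$.

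The next inequality compares two normalized functions without evaluating either normalizing constant. It is the common-minorant bound of coupling theory (see Lindvall (1992)), applied to an interval of measures in the sense of DeRobertis and Hartigan (1981).

**Proposition 2.1.** *Let $a,b,u,v$ be measurable functions on $\mathbb R^p$ with $0\le a\le u\le b$ and $a\le v\le b$. If $\int a>0$ and $\int b<\infty$, then*

$$
\int\left|\frac{u}{\int u}-\frac{v}{\int v}\right|\le 2\left(1-\frac{\int a}{\int b}\right).
$$

*Proof.* The probability densities $\bar u=u/\int u$ and $\bar v=v/\int v$ are both at least $h=a/\int b$. Hence $|\bar u-\bar v|\le(\bar u-h)+(\bar v-h)$, and we integrate. □

## 3 Asymptotic properties of the γ-posterior

Let $\theta_g$ minimize the γ-cross entropy between $g$ and $f_\theta$, or equivalently maximize $E_g[q(\theta;X_1)]$. We write $\partial_i=\partial/\partial\theta_i$ and $\partial=\partial/\partial\theta$, and $\|\cdot\|$ is the Euclidean norm or the operator norm. The conditions below are the parts of (A1)–(A3) of Nakagawa and Hashimoto (2020) that we need.

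(A1) The function $q(\cdot\,;x)$ is three times differentiable on a neighborhood $U\subset\Theta$ of $\theta_g$.

(A2) Each $\partial_i\partial_jq(\theta_g;X_1)$ is integrable, and $\sup_{\theta\in U}|\partial_i\partial_j\partial_kq(\theta;x)|\le M_{ijk}(x)$ for functions with $E_g[M_{ijk}(X_1)]<\infty$.

(A3) For each $\delta>0$, almost surely there is an $\varepsilon>0$ such that, for all large $n$,

$$
\sup_{\|\theta-\theta_g\|>\delta}\{Q_n(\theta)-Q_n(\theta_g)\}<-n\varepsilon .
$$

As in that paper, the matrix $J=-E_g[\partial\partial^\top q(\theta_g;X_1)]$ is assumed positive definite. (The expectation is written $E_{\theta_g}$ there, but $J$ is used as the limit of the empirical Hessian, so it is taken under $g$.) The density of $N_p(0,J^{-1})$ is

$$
\phi(t)=(2\pi)^{-p/2}|J|^{1/2}\exp\left(-\tfrac12t^\top Jt\right).
$$

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold and $J$ is positive definite. Let $\tilde\theta_n$ satisfy $\partial Q_n(\tilde\theta_n)=0$ and $\tilde\theta_n\xrightarrow{p}\theta_g$, and let the prior density $\pi$ be continuous and positive at $\theta_g$. Then the γ-posterior density $\pi^*(t|\boldsymbol X_n)$ of $t=\sqrt n(\theta-\tilde\theta_n)$ satisfies*

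$$
\int|\pi^*(t|\boldsymbol X_n)-\phi(t)|\,dt\xrightarrow{p}0\qquad(n\to\infty). \tag{1}
$$

*Proof.* Put $c=\phi(0)/\pi(\theta_g)$. Then $\pi^*(\cdot|\boldsymbol X_n)=u_n/\int u_n$, where

$$
u_n(t)=c\,\pi(\theta)\exp\{Q_n(\theta)-Q_n(\tilde\theta_n)\},\qquad \theta=\tilde\theta_n+t/\sqrt n .
$$

Fix $\lambda>1$. Let $H_n=-n^{-1}\partial\partial^\top Q_n$ and $M=\sum_{i,j,k}M_{ijk}$, and let $B\subset U$ be a closed ball with center $\theta_g$ and radius $\delta$. By (A2), the mean value theorem and the strong law of large numbers,

$$
\sup_{\theta\in B}\|H_n(\theta)-J\|\le\|H_n(\theta_g)-J\|+\frac\delta n\sum_{l=1}^nM(X_l)\xrightarrow{a.s.}\delta E_g[M(X_1)] .
$$

Choose $\delta$ so small that this limit is less than $1-\lambda^{-2}$ times the least eigenvalue of $J$, and that $\lambda^{-1}\le\pi(\theta)/\pi(\theta_g)\le\lambda$ on $B$. Since $2-\lambda^{-2}\le\lambda^2$, with probability tending to one we have

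$$
\lambda^{-2}J\le H_n(\theta)\le\lambda^2J\quad(\theta\in B),\qquad\|\tilde\theta_n-\theta_g\|\le\delta/2, \tag{2}
$$

in the order of symmetric matrices. By (A3), with probability tending to one we also have

$$
c\,n^{p/2}\int_{\Theta\setminus B}\exp\{Q_n(\theta)-Q_n(\theta_g)\}\pi(\theta)d\theta\le\lambda-1, \tag{3}
$$

because almost surely the left side is at most $c\,n^{p/2}e^{-n\varepsilon}$ for large $n$. From now on, assume (2) and (3).

For $\theta\in B$, that is, for $t\in B_n=\sqrt n(B-\tilde\theta_n)$, Taylor's formula at the root $\tilde\theta_n$ gives

$$
Q_n(\theta)-Q_n(\tilde\theta_n)=-\tfrac12t^\top H_n(\theta')t\quad\text{for some }\theta'\in B .
$$

In particular $Q_n(\theta_g)\le Q_n(\tilde\theta_n)$, so $\int_{B_n^c}u_n\le\lambda-1$ by (3). The same formula and (2) give $\lambda^{-1}\phi(\lambda t)\le u_n(t)\le\lambda\phi(t/\lambda)$ on $B_n$, and $B_n$ contains the ball $\|t\|\le\delta\sqrt n/2$. As $\phi(\lambda t)\le\phi(t)\le\phi(t/\lambda)$, both $u_n$ and $\phi$ lie, on all of $\mathbb R^p$, between

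$$
a_n(t)=\lambda^{-1}\phi(\lambda t)\,\mathbf 1\{\|t\|\le\delta\sqrt n/2\}
\quad\text{and}\quad
b_n(t)=\lambda\phi(t/\lambda)+u_n(t)\,\mathbf 1\{t\notin B_n\}. \tag{4}
$$

By scaling, the nonrandom integral $\int a_n$ tends to $\lambda^{-p-1}$, and $\int b_n\le\lambda^{p+1}+\lambda-1$. Thus, for large $n$,

$$
\int a_n\ge\lambda^{-p-2},\qquad\int b_n\le\lambda^{p+2}. \tag{5}
$$

By Proposition 2.1, the integral in (1) is at most $2(1-\lambda^{-2p-4})$ with probability tending to one. Since $\lambda>1$ is arbitrary, (1) follows. □

**Remark 3.1.** If $\tilde\theta_n\to\theta_g$ almost surely, then (2) and (3) hold almost surely for all large $n$. Taking $\lambda=1+1/k$, $k=1,2,\dots$, shows that (1) then holds almost surely.

**Remark 3.2.** The limit of the normalizing constant was not needed, but (4) and (5) give it: $\int u_n\xrightarrow{p}1$. Taking logarithms yields the expansion behind the information criterion of Nakagawa and Hashimoto (2020),

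$$
\log\int e^{Q_n(\theta)}\pi(\theta)d\theta=Q_n(\tilde\theta_n)-\frac p2\log\frac n{2\pi}-\frac12\log|J|+\log\pi(\theta_g)+o_p(1).
$$

The bracket (4) also proves their Theorem 3.2, on the posterior mean $\hat\theta_n=\int\theta\,\pi(\theta|\boldsymbol X_n)d\theta$.

**Theorem 3.2.** *Suppose that the assumptions of Theorem 3.1 hold and $\int\|\theta\|\pi(\theta)d\theta<\infty$. Then $\sqrt n(\hat\theta_n-\tilde\theta_n)\xrightarrow{p}0$.*

*Proof.* Keep the notation above, and assume (2), (3) and (5). Since $\int t\phi(t)dt=0$ and $|u_n-\phi|\le b_n-a_n$,

$$
\sqrt n\|\hat\theta_n-\tilde\theta_n\|=\frac{\left\|\int t\{u_n(t)-\phi(t)\}dt\right\|}{\int u_n}\le\lambda^{p+2}\int\|t\|\{b_n(t)-a_n(t)\}dt .
$$

Let $m=\int\|t\|\phi(t)dt$. Scaling gives $\int\|t\|\lambda\phi(t/\lambda)dt=\lambda^{p+2}m$ and $\int\|t\|a_n(t)dt\to\lambda^{-p-2}m$. The remaining term satisfies

$$
\int_{B_n^c}\|t\|u_n(t)dt\le c\,n^{(p+1)/2}\int_{\Theta\setminus B}(\|\theta-\theta_g\|+\delta)\,e^{Q_n(\theta)-Q_n(\theta_g)}\pi(\theta)d\theta ,
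$$

and the right side tends to zero almost surely by (A3). Hence $\sqrt n\|\hat\theta_n-\tilde\theta_n\|\le(\lambda^{2p+4}-1)m+o_p(1)$ for every $\lambda>1$. □

## 4 Concluding remarks

We have reproved the asymptotic normality of the γ-posterior under its original assumptions. The proof shares three steps with those of Nakagawa and Hashimoto (2020) and Miller (2021): control of the Hessian near $\theta_g$, a Taylor formula, and an exponential bound away from $\theta_g$. The rest of those arguments is replaced by Proposition 2.1, as follows.

- They use the local expansion twice, for a pointwise limit and for a majorant. Here one two-sided bound suffices, and no cubic remainder appears.
- They pass to the limit under the integral, which for convergence in probability needs a subsequence or an equivalent device. Here a deterministic inequality is applied on events whose probability tends to one.
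- They find the limit of the normalizing constant and then transfer the convergence to the normalized densities. Here the normalized densities are compared directly.

The form of $q$ entered only in Remark 2.1 and in the definition of $\theta_g$. The proof therefore applies unchanged to the ordinary posterior and the density power posterior, provided that the prior is proper and the corresponding assumptions hold. It gives no rate of convergence, which would require quantitative assumptions on the prior and in (A3).
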